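# Predict the Click, Do Not Maximize It: Utility Guarantees for Forward-Looking Logit Users with Satiation, Habits and Changing Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendation systems observe clicks but rarely utility, and maximizing the first can sacrifice much of the second. We ask: *can a platform nearly maximize lifetime utility without measuring it, when tastes are hidden and change with consumption?* We study a logit model with $m$ content types and arbitrary hidden taste dynamics, in which users know the platform's policy and plan ahead. Our policy shows one item of each type and samples $K-1$ more from a next-click predictor. If the predictor is correct on the traffic that it generates, the policy delivers at least the utility of every adaptive policy with $K$ slots and the same observations. This holds for every finite horizon and discount factor. Exact retraining on the platform's own logs attains the guarantee on average over $R$ rounds, up to $(\ln K)/R$ per period. The $m-1$ extra slots are necessary, even with one period and exact click probabilities for every slate. For myopic users whose tastes do not depend on their consumption, the same policy has both a utility guarantee and an engagement guarantee. For myopic users whose tastes do depend on it, every click-based procedure has unbounded worst-case loss.

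## 1. Introduction

A click records what a user chose, but not what the choice was worth. Besbes, Kanoria and Kumar (2024) showed how costly this can be. Their logit model has two slots, fixed tastes, a popular content type, and a niche type that a few users value enormously. When those users are rare enough, the engagement-optimal policy never shows the niche. An exploratory heuristic attains optimal utility in the limit of a vanishing niche and a patient platform. They leave open the form of the utility-maximizing policy, and the cases of many niche types, satiation, and time-varying or inconsistent preferences.

With these features the platform faces a difficult control problem. The state is hidden, its dynamics are unknown, and the reward is never observed. Rare events may carry most of the value, and users may click in order to steer later recommendations.

*What does a near-optimal policy look like in this generality? Can it be found from clicks alone? What is the unavoidable cost of not measuring utility?*

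We answer these questions for logit choice. Our policy, CAST, has $N=K+m-1$ slots. It shows one item of each of the $m$ types, and draws the other $K-1$ types from a prediction of the user's next click. A predictor is *self-consistent* if it is correct when CAST uses it. Our contributions are as follows.

**(i) Forward-looking users with arbitrary taste dynamics.** In Section 3, users know the policy and maximize their own lifetime utility.

- **Correct prediction suffices.** A self-consistent predictor exists. Every such predictor gives at least the utility of the best $K$-slot policy that has the same observations and knows the model (Theorem 1). The comparison is counterfactual: each policy is evaluated on the satiation, habits and strategic clicks that it induces. If users misjudge their options by at most $\beta$, the guarantee weakens by at most $\beta$ per period.
- **Retraining attains the guarantee.** Starting from any predictor, $R$ rounds of exact refitting to the platform's own logs lose on average at most $(\ln K)/R$ per period (Theorem 2). No correction for exposure bias is applied.
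- **Proportional exposure is necessary.** Every deterministic $N$-slot policy forgoes at least the divergence between its click shares and its slot shares, less $\ln(N/K)$ per period (Theorem 3).
- **The overhead is exact.** Against the best policy with the same $N$ slots, CAST loses at most $\ln\frac{N}{N-m+1}$ per period. In the one-period problem, no click-based procedure has a smaller worst-case loss (Theorem 4).

*Table 1. The per-period loss bound $\ln\frac{N}{N-m+1}$, in units of the logit noise scale. It does not depend on the size of the utilities.*

| | $N=10$ | $N=20$ | $N=50$ | $N=100$ |
|---|---|---|---|---|
| $m=2$ | 0.105 | 0.051 | 0.020 | 0.010 |
| $m=5$ | 0.511 | 0.223 | 0.083 | 0.041 |

**(ii) Robustness.** Section 4 treats myopic users. Suppose tastes do not depend on consumption, and let $Z$ be any finite-valued information about them, with entropy $H(Z)$. Self-consistent CAST then loses at most $\frac32K\,H(Z)$ in total against $K$-item slates chosen with knowledge of $Z$. Up to an additive term, it also keeps half of their engagement (Theorem 5). If users are myopic and tastes do depend on consumption, no click-based procedure has bounded loss (Proposition 1). Finally, we give a rule that needs no training and competes with slowly changing schedules of slates (Theorem 6).

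### 1.1. Related Literature

*Utility and evolving preferences.* Kleinberg, Mullainathan and Raghavan (2024) show how inconsistent preferences separate engagement from welfare. Heymann, Vasile and Rohde (2022) optimize welfare in a fitted random utility model. Agarwal and Brown (2022) and the preprint *Online Assortment Optimization with Exposure and Choice Effects* (2026) optimize platform rewards when preferences respond to the past. Here the objective is the user's unobserved utility, and no preference model is fitted.

*Calibration.* Steck (2018) proposed matching a slate's genre shares to the user's consumption. The closest utility-based justification that we know is by Peng et al. (2023). In their main model there is one period and each user wants exactly one type. With exponential item values, the optimal shares become proportional as the slate grows. Our results hold at finite slate sizes, with substitution between types and with hidden dynamics.

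*Rational inattention and information theory.* If slots were divisible, our problem would have essentially the form of a rational inattention problem, with slot shares in the role of default choice probabilities. The condition that defaults equal average choice probabilities is known there, both statically (Matějka and McKay 2015; Caplin, Dean and Leahy 2019) and dynamically (Steiner, Stewart and Matějka 2017). Retraining corresponds to the iteration of Blahut (1972) and Arimoto (1972). Tanaka, Sandberg and Skoglund (2017) study its controlled, finite-memory version, whose fixed points need not be globally optimal.

We claim no novelty for the divisible relaxation. Our data-processing and telescoping steps adapt the classical analysis of that iteration (see Csiszár and Tusnády 1984). We contribute the connection to recommendation, the exact treatment of indivisible slots with a matching lower bound, and the guarantees for biased and myopic users.

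*Extra resources in place of information.* Our comparison with a smaller benchmark follows Bulow and Klemperer (1996). Bhaskara et al. (2022) obtain horizon-independent regret from extra probes, with losses observed after play.

**Organization of the paper.** Section 2 sets up the model. Section 3 treats forward-looking users, Section 4 examines robustness, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model

Periods are $t=0,\dots,T-1$, the discount factor is $\delta\in(0,1]$, and $L=\sum_t\delta^t$ is the effective lifetime. There are $m\ge2$ types, each with an unlimited supply of fresh items. A *slate* is a vector $n\in\mathbb Z_+^m$ of item counts, with size $|n|=\sum_{i=1}^m n_i$. Type $0$ is an outside option that is always available, and we set $n_0=1$.

**Users.** A user has a private state $s_t$ in a standard Borel space. Each option of type $i$ gives her utility $V_i(s_t)$ plus noise, where $V_0=0$. The noise is Gumbel with mean zero and unit scale, drawn independently for each option and period. She chooses one option, and $c_t\in\{0,\dots,m\}$ denotes its type.

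The next state is drawn from an arbitrary kernel that depends only on $(s_t,c_t)$. Without loss of generality, $s_t$ records all earlier states and choices. The law of $s_0$ describes the population. We assume that $|V_i(s_t)|\le\bar V(s_0)$ for some integrable $\bar V$, which enters none of our bounds. This formulation covers heavy-tailed niches, satiation, habits, drifting tastes, and learning one's own tastes by consuming.

**The platform.** The platform sees $c_t$ and a finite-valued signal $x_t=x(s_t)$. The signal may be constant, or it may contain user features. The history is $h_t=(x_0,c_0,\dots,c_{t-1},x_t)$. A *$K$-slot policy* chooses slates of size at most $K$ using $h_t$ and its own randomness. Define

$$\mathsf{Util}=\mathbb E\sum_t\delta^t\,(\text{utility of the option chosen at }t),\qquad \mathsf{Eng}=\mathbb E\sum_t\delta^t\,\mathbf 1\{c_t\neq0\}.$$

The *next-click distribution* of a policy is

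$$p_i(h)=\mathbb P(c_t=i\mid h_t=h,\ c_t\ne0),\qquad i=1,\dots,m.$$

**Behavior.** Before choosing, the user sees her state, the slate and the current noise. A *myopic* user takes the option with the highest current utility. A *forward-looking* user knows the policy and the kernel and maximizes her expected discounted utility, as in Rust (1987). The two coincide when $T=1$.

We also allow mistakes. Consider a policy that draws each slate afresh from a law depending on $h_t$. Let $W(s)$ be the user's actual expected discounted utility from state $s$ onward, with $W(s_T)=0$. Let

$$Q_i(s)=V_i(s)+\delta\,\mathbb E[W(s_{t+1})\mid s_t=s,\ c_t=i].$$

The user has *bias at most $\beta$* if she maximizes $Q_i(s_t)+b_i(s_t)$ plus noise, where $\max_{0\le i\le m} b_i(s)-\min_{0\le i\le m} b_i(s)\le\beta$. The function $b$ may depend on the policy. It can represent temptation or incorrect beliefs about the future. By backward induction, forward-looking users are the case $\beta=0$.

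**Benchmarks.** Let $\mathsf{OPT}_K$ be the supremum of $\mathsf{Util}$ over $K$-slot policies with forward-looking users. These policies may be designed with full knowledge of the population, the utilities and the kernel. For a finite-valued function $Z$ of $s_0$, let $\mathsf{OPT}_K(Z)$ be the same supremum when the platform is also told $Z$. All logarithms are natural.

## 3. Analysis for Forward-Looking Users

Fix $K\ge1$ and let $N=K+m-1$.

**CAST: a policy built from a click predictor.** A *predictor* $q$ assigns a probability vector $q(h)$ on $\{1,\dots,m\}$ to each history $h$.

> **Algorithm 1: Cover All, Sample The rest, $\mathsf{CAST}(q)$.** In each period:
>
> 1. Show one item of every type.
> 2. Draw $K-1$ types independently from $q(h_t)$, and show one further item for each draw.

The predictor is *self-consistent* if it equals the next-click distribution of $\mathsf{CAST}(q)$ at every history of positive probability. This condition involves only observable quantities.

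**Theorem 1 (Self-consistent prediction dominates every $K$-slot policy).**

(a) For forward-looking users, a self-consistent predictor exists.

(b) If users have bias at most $\beta$ and $q$ is self-consistent, then

$$\mathsf{Util}(\mathsf{CAST}(q))\ \ge\ \mathsf{OPT}_K-\beta L.$$

More generally, $\mathsf{Util}(\mathsf{CAST}(q))\ge\mathsf{OPT}_K(Z)-H(Z)-\beta L$ for every finite-valued function $Z$ of $s_0$.

**Corollary 1 (Equal numbers of slots).** Under the assumptions of Theorem 1(b),

$$\mathsf{Util}(\mathsf{CAST}(q))\ \ge\ \mathsf{OPT}_N-L\Big(\beta+\ln\frac N{N-m+1}\Big).$$

The proofs are in Appendix B. For intuition, showing $n_i$ items of a type acts as a subsidy of $\ln n_i$ on that type. To a user who optimizes, the marginal value of a subsidy is the probability that she uses it, however much she enjoys the content. Marginal values per slot are therefore equal when $n_i$ is proportional to $p_i$. The platform need not plan for satiation, because the user's choices already reflect it.

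This reasoning fails at $n_i=0$, where the subsidy is $-\infty$ and the unobserved size of $V_i$ matters. Step 1 excludes that case. Without it, the always-popular policy of Besbes et al. (2024) would be self-consistent.

**Retraining on the platform's own logs.** Let $q^0$ be any predictor. In round $r$, deploy $\mathsf{CAST}(q^r)$ to a new cohort from the same population. Let $p^r$ be the resulting next-click distribution, and fit $q^{r+1}$ to it. Exact minimization of expected log loss over all predictors gives $q^{r+1}=p^r$.

**Theorem 2 (Retraining).** Suppose users have bias at most $\beta$ in every round. Suppose also that, for some $\eta\ge0$, we have $q^{r+1}_i(h)\ge p^r_i(h)-\eta$ for all $r$, all $i$ and all histories of positive probability. Then for every $R\ge1$,

$$\frac1R\sum_{r=0}^{R-1}\mathsf{Util}(\mathsf{CAST}(q^r))\ \ge\ \mathsf{OPT}_K-L\Big(\frac{\ln K}R+K\eta+\beta\Big).$$

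The proof is in Appendix C. The theorem counts rounds of retraining. It does not bound the number of users needed to reach accuracy $\eta$.

**Necessity of the two steps.** The next result gives a lower bound, computable from logs, on the utility that a deployed policy forgoes.

**Theorem 3 (Disproportionate exposure loses utility).** Let users be forward-looking. Let $\pi$ be a deterministic policy with slates $y(h)$ of size $N$ and next-click distribution $p$. Then

$$\mathsf{OPT}_N-\mathsf{Util}(\pi)\ \ge\ \mathbb E_\pi\sum_t\delta^t\,\mathbf 1\{c_t\ne0\}\,\mathrm{KL}\Big(p(h_t)\,\Big\|\,\frac{y(h_t)}N\Big)-L\ln\frac NK .$$

Covering every type is therefore not enough. Suppose $T=1$ and each user cares overwhelmingly for one uniformly random type. Covering all types and giving the remaining slots to one top-ranked type then loses, in the limit, at least $(1-1/m)\ln K-\ln m$.

For the next result, let $T=1$ with no signal, and let $N\ge1$ be arbitrary. A *click-based procedure* receives the exact choice probabilities of every slate of size at most $N$, and outputs a distribution over such slates. It can simulate any experiment on fresh users.

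**Theorem 4 (The overhead of $m-1$ slots is unavoidable).** Fix any click-based procedure and any $J\ge1$. The supremum of $\mathsf{OPT}_J-\mathsf{Util}$ over finitely supported populations is infinite if $N<m$. If $N\ge m$, it is at least

$$\ln\frac J{N-m+1}.$$

Taking $J=K$ shows that $K+m-2$ slots do not suffice in Theorem 1. Taking $J=N$ shows that Corollary 1 gives the exact minimax loss when $T=1$ and $\beta=0$. Theorems 3 and 4 are proved in Appendices D and E.

## 4. Robustness to Myopia and to the Absence of Training Data

**Myopic users.** Call tastes *exogenous* if $V(s_t)$ and $x_t$ are functions of $(\omega_0,\dots,\omega_t)$, for a process $\omega$ that is independent of the noise and of the platform's randomness. The process may have any dependence over time. Users in Besbes et al. (2024) are myopic and have constant, hence exogenous, tastes.

**Theorem 5 (Utility and engagement for myopic users).** Let users be myopic and tastes exogenous. Then a self-consistent predictor exists. Let $Z$ be any finite-valued function of the whole path $\omega$. Let $y$ be any rule that chooses a slate of size at most $K$ from $(Z,x_0,\dots,x_t)$. Set $C=\frac32K\,H(Z)$. Every self-consistent $q$ satisfies

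$$\mathsf{Util}(\mathsf{CAST}(q))\ge\mathsf{Util}(y)-C$$

and

$$\Big(1-\frac{\mathsf{Eng}(\mathsf{CAST}(q))}L\Big)^2\le\Big(1+\frac CL\Big)\Big(1-\frac{\mathsf{Eng}(y)}L\Big).$$

In particular, $\mathsf{Eng}(\mathsf{CAST}(q))\ge\frac12(\mathsf{Eng}(y)-C)$.

The proof is in Appendix F. With constant tastes, take $Z$ to be the user's favorite type. CAST then loses at most $\frac32K\ln m$ utility over the whole lifetime against a fully informed $K$-slot oracle, for every integrable prior.

Foresight and exogeneity cannot both be dropped. The following is proved in Appendix E.

**Proposition 1.** Let $T=2$ and $\delta=1$, with no signal. Let users be myopic, and allow tastes to depend on past choices. Fix any $N$ and any procedure that selects an $N$-slot policy from the exact laws of slates and clicks under all $N$-slot policies. Its worst-case loss against the best one-slot policy for the same users is infinite.

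**URN: a rule without training.** The next rule uses the update of the Moran (1958) process, known in data compression as the imaginary sliding window (Ryabko 1996).

> **Algorithm 2: $\mathsf{URN}$.** Keep $K-1$ balls labeled by types, initially arbitrary. In each period:
>
> 1. Show one item of every type, and one further item for each ball.
> 2. After a click, add a ball of the clicked type. Then discard one of the $K$ balls uniformly at random.

**Theorem 6 (Tracking without training).** Suppose that users are forward-looking, or that they are myopic and tastes are exogenous. For every fixed schedule $y=(y_0,\dots,y_{T-1})$ of slates of size at most $K$,

$$\mathsf{Util}(\mathsf{URN})\ \ge\ \mathsf{Util}(y)-(1+\ln K)\Big(K+\sum_{t=1}^{T-1}\delta^t\,\big|(y_t-y_{t-1})^+\big|\Big).$$

The proof is in Appendix G. The population may consist of a single user, so the schedule may be tailored to her.

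## 5. Conclusion

For forward-looking logit users, a correct next-click predictor is enough to optimize lifetime utility up to $m-1$ slots, whatever the dynamics of taste. The platform keeps every type visible and divides the remaining slots in proportion to predicted clicks.

The results have four main limits.

- They use Gumbel noise with a common scale, and ignore position effects.
- They need $N\ge m$ and are strongest when $N\gg m$, so types should be read as genres or candidate sources. With two types and two slots, Corollary 1 allows a loss of $\ln 2$ per period. It does not replace the asymptotic result of Besbes et al. (2024) for their instance.
- The predictor conditions on the full history, and we give no sample bound for learning it.
- We prove an engagement guarantee only for myopic users with exogenous tastes.

Sample bounds under structured dynamics, and an analogue for ranked lists, are natural next questions.

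# Appendix

Appendix A states the tools. Appendices B to G prove the results in the text, and Appendix H proves the helper lemmas.

## A. Useful Technical Results

We use the standard logit identities (Anderson et al. 1992, Chapter 2). Given a slate $n$, the largest noise term of type $i$ is $\ln n_i+G_i$, where $G_0,\dots,G_m$ are independent mean-zero Gumbel variables. If $n_i=0$, we let $G_i$ be an auxiliary independent copy. For $v_i\in[-\infty,\infty)$, not all $-\infty$,

$$\mathbb E\max_i(v_i+G_i)=\ln\sum_ie^{v_i},\qquad \mathbb P(i\text{ attains the maximum})=\frac{e^{v_i}}{\sum_je^{v_j}}.\tag{1}$$

Under $\mathsf{CAST}(q)$ at history $h$, the count $n_i$ has law $1+\mathrm{Bin}(K-1,q_i(h))$. Define

$$a_i(h)=\exp\mathbb E[\ln n_i]\in[1,K],\qquad a_0(h)=1.$$

**Lemma 1 (Exposure).** For $i\ge1$, we have $Kq_i\,\mathbb E[1/n_i]\le1$ and $a_i\ge Kq_i+(1-q_i)/3$.

**Lemma 2 (Imitation).** Let $(s_t,c_t)$ be the process of a forward-looking user facing a deterministic policy $\pi$ with slates $y(h)$. Let $\hat\pi$ be a policy that always shows every type. Run $\hat\pi$ on the histories of this process, with independent randomness, to obtain slates $n_t$. Then, for forward-looking users,

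$$\mathsf{Util}(\hat\pi)\ge\mathsf{Util}(\pi)+\mathbb E\sum_t\delta^t\ln\frac{n_{t,c_t}}{y_{c_t}(h_t)}.$$

**Lemma 3 (A hidden atom).** Let $\mathcal R=\{k/j:1\le j,k\le N\}$ and $d=|\mathcal R|+1$. Let $\mu_0$ be uniform on $\{1,\dots,d\}$. There is $\alpha>0$ such that, for every $X>d$, some probability measure $\mu_X$ on $\{1,\dots,d,X\}$ satisfies $\mu_X(\{X\})=\alpha$ and

$$\int\frac w{w+r}\,d\mu_X(w)=\int\frac w{w+r}\,d\mu_0(w)\qquad\text{for all }r\in\mathcal R.$$

## B. Proof of Theorem 1 and Corollary 1

The main step bounds the advantage of any competitor by an expression in which no utility appears.

**Lemma 4 (Comparison).** Let $q$ be any predictor. Suppose users have bias at most $\beta$ under $\mathsf{CAST}(q)$, and let $p$ be the resulting next-click distribution. Let $\pi'$ be any $J$-slot policy, which may use a finite-valued $Z=Z(s_0)$. For any non-anticipating user behavior under $\pi'$,

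$$\mathsf{Util}(\pi')-\mathsf{Util}(\mathsf{CAST}(q))\le\beta L+H(Z)+\mathbb E_{\pi'}\sum_t\delta^t\,\mathbf 1\{c_t\ne0\}\ln\frac{J\,p_{c_t}(h_t)}{a_{c_t}(h_t)}.$$

*Proof.* Write $\mathbb P$ for the law under $\mathsf{CAST}(q)$, and $W,Q$ for its value functions. Let $\sigma(i\mid s)$ be its choice probability in state $s$, averaged over the slate.

Since $\sigma>0$, every history that has positive probability under $\pi'$ also has positive probability under $\mathbb P$. The functions $W$, $Q$ and $\ln\sigma$ are bounded in absolute value by a constant times $1+\bar V(s_0)$. All expectations below are therefore finite.

*Step 1: values are controlled by choice probabilities.* Fix a state $s$ with history $h$. For a slate $n$, let $\Lambda_n=\ln\sum_{j=0}^m n_je^{Q_j+b_j}$, and let $\sigma_n$ be the choice distribution given $n$. By (1),

$$\ln\sigma_n(i)=\ln n_i+Q_i+b_i-\Lambda_n,\qquad W=\mathbb E_n\Big[\Lambda_n-\sum_j\sigma_n(j)b_j\Big].$$

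Jensen's inequality gives $\ln\sigma(i\mid s)\ge\mathbb E_n\ln\sigma_n(i)$. Since the entries of $b$ differ by at most $\beta$,

$$Q_i(s)-W(s)\le\beta+\ln\sigma(i\mid s)-\ln a_i(h),\qquad i=0,\dots,m.\tag{2}$$

*Step 2: evaluating the competitor.* Condition on all the internal randomness of $\pi'$ and on $Z=z$. Denote the resulting law by $\mathbb P'$ and its utility by $U'$. The competitor's slate is now a function $y(h_t)$. Let $\sigma'(i\mid s)=\mathbb P'(c_t=i\mid s_t=s)$.

The noise $\xi_t$ of the chosen option is at most $\ln y_{c_t}(h_t)+G_{c_t}$, and $G$ is independent of $s_t$. By (1),

$$\mathbb E'\big[G_{c_t}+\ln\sigma'(c_t\mid s_t)\,\big|\,s_t\big]\le\ln\sum_i\sigma'(i\mid s_t)=0.$$

Hence $\mathbb E'\xi_t\le\mathbb E'[\ln y_{c_t}(h_t)-\ln\sigma'(c_t\mid s_t)]$.

The state kernel is the same under both laws, so telescoping gives

$$U'-\mathbb E'W(s_0)=\sum_t\delta^t\,\mathbb E'\big[\xi_t+Q_{c_t}(s_t)-W(s_t)\big].$$

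Together with (2), this yields

$$U'-\mathbb E'W(s_0)\le\beta L+\sum_t\delta^t\Big(\mathbb E'\ln\frac{y_{c_t}(h_t)}{a_{c_t}(h_t)}-d_t\Big),\qquad d_t=\mathbb E'\ln\frac{\sigma'(c_t\mid s_t)}{\sigma(c_t\mid s_t)}.\tag{3}$$

*Step 3: removing the hidden state.* Define

$$e_t=\mathbb E'\ln\frac{\mathbb P'(c_t\mid h_t)}{\mathbb P(c_t\mid h_t)},\qquad \zeta=\ln\frac1{\mathbb P(Z=z)}.$$

Recall that $s_\tau$ records the whole past. By the chain rule, the relative entropy of the law of $(s_\tau,c_\tau)$ under $\mathbb P'$ with respect to its law under $\mathbb P$ is $\zeta+\sum_{t\le\tau}d_t$.

The pair $(h_\tau,c_\tau)$ is a function of $(s_\tau,c_\tau)$. Its relative entropy is $\sum_{t\le\tau}e_t$ plus nonnegative terms for the signals. The data-processing inequality therefore gives

$$\sum_{t\le\tau}(e_t-d_t)\le\zeta\qquad\text{for every }\tau.$$

The weights $\delta^t$ are nonincreasing and start at $1$. So $\sum_t\delta^t(e_t-d_t)$ is a convex combination of these partial sums, and is also at most $\zeta$. Substituting in (3),

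$$U'-\mathbb E'W(s_0)\le\beta L+\zeta+\sum_t\delta^t\,\mathbb E'\ln\frac{y_{c_t}(h_t)\,\mathbb P(c_t\mid h_t)}{a_{c_t}(h_t)\,\mathbb P'(c_t\mid h_t)}.\tag{4}$$

*Step 4: using the slot budget.* At history $h$, set $\nu(0)=\mathbb P(0\mid h)$ and $\nu(i)=(1-\nu(0))\,y_i(h)/J$ for $i\ge1$. Then $\sum_{i=0}^m\nu(i)\le1$. Since $\mathbb P(i\mid h)=(1-\nu(0))\,p_i(h)$ for $i\ge1$, the logarithm in (4) equals

$$\ln\frac{\nu(c_t)}{\mathbb P'(c_t\mid h_t)}+\mathbf 1\{c_t\ne0\}\ln\frac{J\,p_{c_t}(h_t)}{a_{c_t}(h_t)}.$$

By Jensen's inequality, the first term has nonpositive $\mathbb P'$-expectation given $h_t$.

Finally, average over $z$ and the competitor's randomness. The terms $U'$, $\mathbb E'W(s_0)$ and $\zeta$ average to $\mathsf{Util}(\pi')$, $\mathsf{Util}(\mathsf{CAST}(q))$ and $H(Z)$ respectively. ∎

*Proof of Theorem 1(b) and Corollary 1.* If $q=p$, Lemma 1 gives $a_i\ge Kp_i$. Each logarithm in Lemma 4 is then at most $\ln(J/K)$. Take $J=K$ for the theorem. Take $J=N$ and $Z$ constant for the corollary. ∎

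*Proof of Theorem 1(a).* There are finitely many histories, so the predictors form a compact convex set. All choice probabilities under CAST are positive, so the set of histories of positive probability does not depend on $q$. Define $p$ to be uniform outside that set.

The law of each slate is a polynomial in $q$. By backward induction, (1) and dominated convergence, the functions $W$, $Q$ and $\sigma$ and the probabilities of all histories and choices are continuous in $q$. Hence $q\mapsto p$ is continuous, and Brouwer's theorem gives a fixed point. ∎

## C. Proof of Theorem 2

Let $a^r$ denote the function $a$ for the predictor $q^r$. Lemma 1 and $a^{r+1}_i\ge1$ give

$$Kp^r_i\le Kq^{r+1}_i+K\eta\le(1+K\eta)\,a^{r+1}_i.$$

Fix a $K$-slot policy $\pi'$ with forward-looking users. Lemma 4 with $Z$ constant gives

$$\mathsf{Util}(\pi')-\mathsf{Util}(\mathsf{CAST}(q^r))\le(\beta+K\eta)L+\mathbb E_{\pi'}\sum_t\delta^t\ln\frac{a^{r+1}_{c_t}(h_t)}{a^r_{c_t}(h_t)}.$$

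The law in this expectation does not depend on $r$, so the last term telescopes over $r=0,\dots,R-1$. Its sum is at most $L\ln K$, because $1\le a^r_i\le K$. Divide by $R$ and take the supremum over $\pi'$. ∎

## D. Proof of Theorem 3

Extend $p$ arbitrarily to the histories where it is undefined. Apply Lemma 2 with $\hat\pi=\mathsf{CAST}(p)$, which is an $N$-slot policy. In that lemma, $n_t$ is independent of $c_t$ given $h_t$. Lemma 1 therefore gives

$$\mathsf{OPT}_N-\mathsf{Util}(\pi)\ge\mathbb E_\pi\sum_t\delta^t\,\mathbf 1\{c_t\ne0\}\ln\frac{K\,p_{c_t}(h_t)}{y_{c_t}(h_t)}.$$

Given $h_t$ and $c_t\ne0$, the logarithm has mean $\mathrm{KL}(p(h_t)\,\|\,y(h_t)/N)-\ln(N/K)$. ∎

## E. Proof of Theorem 4 and Proposition 1

Write $w_i=e^{V_i}$. By (1), a myopic user facing slate $n$ has expected utility $\ln(1+\langle n,w\rangle)\ge0$. Take $d,\alpha,\mu_0,\mu_X$ from Lemma 3. Terms written $O(1)$ are bounded as $X\to\infty$.

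*Proof of Theorem 4.* Fix $M\ge1$ and $\rho\in(0,1)$, and define a population $D$ as follows.

- A fraction $1-\rho$ of users has $w=(M,1,\dots,1)$.
- For each type $i$, a fraction $\rho/m$ are *fans of $i$*. They have $w_i\sim\mu_0$ and $w_j=1$ for $j\ne i$.

Let $D_{i,X}$ be the same population, except that fans of $i$ have $w_i\sim\mu_X$.

If $n_i\ge1$, a fan of $i$ chooses type $i$ with probability $w_i/(w_i+r)$, where $r=(1+|n|-n_i)/n_i\in\mathcal R$. The remaining probability is split in proportions that do not depend on $w_i$. If $n_i=0$, her choice does not depend on $w_i$ at all. By Lemma 3, all these populations have the same choice probabilities on every slate of size at most $N$. The procedure therefore outputs the same distribution for all of them.

Suppose its slate omits some type $i$ with probability $\gamma>0$. Under $D_{i,X}$, showing a single item of type $i$ earns at least $(\rho\alpha/m)\ln X$. The procedure earns at most $(1-\gamma)(\rho\alpha/m)\ln X+O(1)$. Its loss tends to infinity with $X$. This case always occurs if $N<m$.

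Otherwise every type is shown almost surely, so $n_1\le N-m+1$. Under $D$, the loss against $J$ items of type 1 is at least

$$(1-\rho)\ln\frac{1+JM}{m+(N-m+1)M}-\rho\ln(1+Nd).$$

In both cases the worst-case loss is at least this expression. Let $M\to\infty$ and $\rho\to0$. ∎

*Proof of Proposition 1.* In each period let all types share one weight $w$, drawn afresh. Consider two populations.

- In population A, $w\sim\mu_X$ in period 0, and $w\sim\mu_0$ in period 1.
- In population B, $w\sim\mu_0$ in period 0. In period 1, $w\sim\mu_X$ if $c_0=0$, and $w\sim\mu_0$ otherwise.

A myopic user clicks on a nonempty slate with probability $w/(w+1/|n|)$, and the clicked type does not depend on $w$. By Lemma 3, the observable laws are the same in both populations and for all $X$. So is the probability $\gamma$ that the procedure's first slate is nonempty.

In A, the procedure loses at least $(1-\gamma)\alpha\ln X-O(1)$ against always showing one item.

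In B, a nonempty first slate is clicked with probability at least $1/2$, because $w\ge1$. So the procedure loses at least $(\gamma/2)\alpha\ln X-O(1)$ against showing nothing and then one item.

At least one of these two losses diverges as $X\to\infty$. ∎

## F. Proof of Theorem 5

Existence follows as in Theorem 1(a), with $V$ in place of $Q$ in the choice probabilities. Let $q$ be self-consistent, and note that $q_i(h)>0$ at every history of positive probability.

Condition on $(\omega,h_t)$, and let $w_i=e^{V_i(s_t)}$. Define

$$A=1+\langle n,w\rangle,\qquad u_t=\mathbb E_n\ln A,\qquad B_t=1+\langle y_t,w\rangle,$$

where $n$ is the random slate of CAST. The expected utilities of CAST and of $y$ in this period are $u_t$ and $\ln B_t$. The choice probabilities under CAST are $\sigma_t(0)=\mathbb E_n[1/A]$ and $\sigma_t(i)=\mathbb E_n[n_iw_i/A]$.

Jensen's inequality gives $\sigma_t(0)\ge e^{-u_t}$ and $\sigma_t(i)\ge a_iw_ie^{-u_t}$. Therefore

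$$B_te^{-u_t}-1\le\mathbb E[f_t(c_t)\mid\omega,h_t],\qquad f_t(c)=\mathbf 1\{c\ne0\}\Big(\frac{y_{t,c}}{a_c(h_t)}-1\Big).\tag{5}$$

*Step 1: an exponential moment.* Let $\lambda=2/(3K)$. We claim that for every real vector $y\ge0$ with $|y|\le K$,

$$\sum_{i=1}^m q_i\,e^{\lambda(y_i/a_i-1)}\le1.\tag{6}$$

The left side is convex and increasing in $y$. It thus suffices to treat the case $y_i=K$ for a single $i$. Then (6) reads $q_i(e^{\lambda K/a_i}-1)\le\kappa$, where $\kappa=e^\lambda-1$. Equivalently, $a_i\ge\lambda K\,g(q_i)$, where

$$g(v)=\frac1{\ln(1+\kappa/v)}=\frac1\kappa\int_0^1v^{1-\theta}(v+\kappa)^\theta\,d\theta.$$

The integral shows that $g$ is concave. Moreover, $g(1)=1/\lambda$ and $g'(1)=(1-e^{-\lambda})/\lambda^2\ge1/\lambda-1/2$. The tangent at $1$ gives $g(v)\le v/\lambda+(1-v)/2$ for $v\le1$. Hence

$$\lambda K\,g(q_i)\le Kq_i+\frac{1-q_i}3\le a_i$$

by Lemma 1. This proves (6).

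*Step 2: utility.* We charge the loss to the information that clicks reveal, in the spirit of Russo and Van Roy (2016). The function $f_t$ is determined by $(h_t,Z)$. By self-consistency and (6),

$$\sum_{c=0}^m\mathbb P(c\mid h_t)\,e^{\lambda f_t(c)}\le1.$$

Apply the Gibbs variational inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^F$ with $\mu=\mathbb P(\cdot\mid h_t,Z)$, $\nu=\mathbb P(\cdot\mid h_t)$ and $F=\lambda f_t$. Taking expectations gives $\lambda\,\mathbb Ef_t(c_t)\le I(Z;c_t\mid h_t)$.

These conditional mutual informations are nonnegative, and by the chain rule they sum to at most $H(Z)$. With (5),

$$\mathbb E\sum_t\delta^t\big(B_te^{-u_t}-1\big)\le H(Z)/\lambda=C.\tag{7}$$

The utility bound follows from $\ln B_t-u_t\le B_te^{-u_t}-1$.

*Step 3: engagement.* Let $A_0=1+\sum_iw_i$ and $A_1=1+K\langle q,w\rangle$. By Cauchy–Schwarz,

$$A_1^2\le A\Big(1+\sum_i\frac{(Kq_i)^2w_i}{n_i}\Big).$$

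Divide by $A\,A_1^2$ and apply Lemma 1 to get $\mathbb E_n[1/A]\le1/A_1$. Also $A\ge A_0$, and $\mathbb E_nA=A_0+(K-1)\langle q,w\rangle\le A_0A_1$. Hence

$$\sigma_t(0)^2\le\frac1{A_0A_1}\le\frac1{\mathbb E_nA}\le e^{-u_t}.$$

Write $\mathrm{av}(Y)=L^{-1}\mathbb E\sum_t\delta^tY_t$. Cauchy–Schwarz and (7) give

$$\mathrm{av}(\sigma(0))^2\le\mathrm{av}\big(B\,\sigma(0)^2\big)\,\mathrm{av}(1/B)\le(1+C/L)\,\mathrm{av}(1/B).$$

This is the engagement bound, since $\sigma_t(0)$ and $1/B_t$ are the two no-click probabilities. The final claim follows from the inequality of arithmetic and geometric means. ∎

## G. Proof of Theorem 6

Let $n_t$ be the slate of URN, and set $F_t=\mathbf 1\{c_t\ne0\}(y_{t,c_t}/n_{t,c_t}-1)$. We first show that

$$\mathsf{Util}(y)-\mathsf{Util}(\mathsf{URN})\le\mathbb E\sum_t\delta^tF_t.\tag{8}$$

For forward-looking users, take the process of Lemma 2 with $\pi=y$, and use $\ln v\le v-1$. For myopic users with exogenous tastes, take the actual process under URN, and use

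$$\ln\frac{1+\langle y_t,w\rangle}{1+\langle n_t,w\rangle}\le\frac{\langle y_t-n_t,w\rangle}{1+\langle n_t,w\rangle}=\mathbb E[F_t\mid\omega,n_t].$$

In both processes the discarded ball is uniform given the past and the current click.

Let $\ell(k)=\sum_{j=1}^k1/j$, with $\ell(0)=0$. Define the potential

$$\Psi_{t,i}=\ell(K-1)-\ell(n_{t,i}-1)\in[0,\,1+\ln K].$$

Adding a ball of type $i$ lowers $\Psi_{t,i}$ by $1/n_{t,i}$. Suppose that after the addition the urn holds $k\ge1$ balls of some type. The discard raises that type's potential by $1/k$ with probability $k/K$. The expected rise is thus at most $1/K$ for every type. Therefore

$$\mathbb E[\Psi_{t,i}-\Psi_{t+1,i}\mid n_t,c_t]\ge\frac{\mathbf 1\{c_t=i\}}{n_{t,i}}-\frac{\mathbf 1\{c_t\ne0\}}K.$$

Multiply by $y_{t,i}$ and sum over $i$. Since $|y_t|\le K$, this gives $\mathbb EF_t\le\mathbb E\langle y_t,\Psi_t-\Psi_{t+1}\rangle$. Summation by parts, with $\Psi_T\ge0$, yields

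$$\mathbb E\sum_t\delta^tF_t\le\mathbb E\langle y_0,\Psi_0\rangle+\sum_{t=1}^{T-1}\mathbb E\langle\delta^ty_t-\delta^{t-1}y_{t-1},\Psi_t\rangle.$$

Coordinatewise, $\delta^ty_t-\delta^{t-1}y_{t-1}\le\delta^t(y_t-y_{t-1})^+$. The range of $\Psi$ and (8) complete the proof. ∎

## H. Proof of Helper Lemmas

### H.1. Proof of Lemma 1

Drop the index $i$. The first claim is trivial if $q=0$. For $q>0$ it follows from

$$\mathbb E\frac1{1+\mathrm{Bin}(k,q)}=\int_0^1(1-q+qv)^k\,dv\le\frac1{(k+1)q}.$$

The second claim is immediate for $K=1$. For $K\ge2$, let $\varphi(q)=\mathbb E\ln(1+\mathrm{Bin}(K-1,q))$. Then

$$\varphi'(q)=(K-1)\,\mathbb E\ln(1+U),\qquad U=\frac1{1+\mathrm{Bin}(K-2,q)}.$$

Comparing derivatives shows that $\ln(1+u)\le u/(1+u/3)$ on $[0,1]$. The right side is concave and increasing on $[0,\infty)$, and $\mathbb EU\le1/((K-1)q)$. Hence

$$\varphi'(q)\le\frac{K-1}{(K-1)q+1/3}.$$

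Integrate from $q$ to $1$ and use $\varphi(1)=\ln K$. This gives

$$a=e^{\varphi(q)}\ge K\,\frac{(K-1)q+1/3}{K-2/3}=Kq+\frac K{K-2/3}\cdot\frac{1-q}3\ge Kq+\frac{1-q}3.\qquad∎$$

### H.2. Proof of Lemma 2

Under $\pi$, the user's optimal choice of type depends only on $s_t$ and the largest noise terms $\ln y_i(h_t)+G_i$.

Facing $\hat\pi$, she can compute each $G_i$ by subtracting $\ln n_{t,i}$ from the largest noise term of type $i$. These variables are independent Gumbels, independent of the past and of the platform's randomness. Let her choose the type that she would have chosen under $\pi$ with the same $G$, and take its best item.

The resulting process $(s_t,c_t)$ has the same law as under $\pi$, and it is independent of the platform's randomness. Her utility in period $t$ differs from that under $\pi$ by exactly $\ln n_{t,c_t}-\ln y_{c_t}(h_t)$. A forward-looking user does at least as well as this strategy. ∎

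### H.3. Proof of Lemma 3

Let $v(w)=\big(1,(w/(w+r))_{r\in\mathcal R}\big)\in[0,1]^d$. The poles $-r$ are distinct, so any nontrivial linear combination of the coordinates of $v$ is a nonzero rational function. Its numerator has degree at most $d-1$, so it cannot vanish at all of $1,\dots,d$. Thus $v(1),\dots,v(d)$ is a basis of $\mathbb R^d$.

Write $v(X)=\sum_j\theta_j(X)\,v(j)$. Since $v(X)$ is bounded, there is a constant $\Theta$ with $|\theta_j(X)|\le\Theta$ for all $j$ and $X$. Set $\alpha=1/(d\Theta)$, and define

$$\mu_X(\{X\})=\alpha,\qquad\mu_X(\{j\})=\frac1d-\alpha\,\theta_j(X)\ge0\quad(j=1,\dots,d).$$

Then $\int v\,d\mu_X=\int v\,d\mu_0$. The first coordinate shows that $\mu_X$ has total mass one, and the others are the required equalities. ∎
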